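\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mh}{\mathrm{MH}}
\newcommand{\adim}[1]{\mathrm{adim}_{\mathrm{FS}}^{#1}}
\newcommand{\aDim}[1]{\mathrm{aDim}_{\mathrm{FS}}^{#1}}
\newcommand{\odim}[1]{\mathrm{odim}_{\mathrm{FS}}^{#1}}
\newcommand{\oDim}[1]{\mathrm{oDim}_{\mathrm{FS}}^{#1}}

\title{One Adaptive Trailing Head Can Beat Oblivious Heads\\ by the Largest Possible Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-head finite-state gambler bets on the bits of a sequence while its \emph{trailing heads} reread earlier bits. Cruz, Glashausser, and Lutz (2026) found a binary sequence whose adaptive two-head finite-state strong predimension is more than $0.3$ below its oblivious multi-head finite-state dimension, and they left the maximum gap open. We prove that the maximum is $1$. More generally, for every non-increasing sequence $a_1,a_2,\ldots$ in $[0,1]$, there is a binary sequence whose adaptive $h$-head predimensions equal $a_h$ and whose oblivious $h$-head predimensions equal $a_1$, for all $h$. The lower bounds can be made to hold against any prescribed countable family of gamblers that also have $r(n)$ data-independent probes per step and $\mu(n)\geq\log n$ bits of memory, provided that $r(n)\mu(n)=o(n)$. This condition cannot be relaxed to $O(n)$. Finally, on a suitable sequence of oblivious multi-head dimension $1$, the mistakes of an adaptive two-head predictor can grow at an arbitrarily slow rate, but on no such sequence can they be bounded.
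\end{abstract}

\section{Introduction}

Finite-state dimension~\cite{DLLM04} and its strong counterpart~\cite{AHLM07} measure how well an infinite sequence resists a gambler with finite memory. They range from $0$, for sequences on which capital can be nearly doubled at each bit, to $1$, for sequences that permit no exponential growth. Huang, Li, Lutz, and Lutz~\cite{HLLL26} gave the gambler \emph{trailing heads}, which follow the \emph{leading head} along the sequence and report what they find. Lutz~\cite{Lutz25} characterized the resulting multi-head dimensions by compression.

The heads of Huang et al.\ are \emph{oblivious}: their motion does not depend on the data. Cruz, Glashausser, Li, and Lutz~\cite{CGLL26} introduced \emph{adaptive} heads, whose motion may depend on the data, and showed that adaptivity helps for each fixed number $h\geq 2$ of heads. They also extended a hierarchy theorem of~\cite{HLLL26}, separating $h+1$ heads from $h$ adaptive heads by $1/p_{h+1}$, the reciprocal of the $(h+1)$st prime.

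Cruz, Glashausser, and Lutz~\cite{CGL26} then compared one adaptive trailing head with any number of oblivious ones. They constructed a binary sequence $S$ with
\begin{equation}\label{eq:old}
\aDim{(2)}(S)<\odim{\mh}(S)-0.3.
\end{equation}
Here the initial letter indicates adaptive or oblivious motion, a capital D indicates the strong variant, and the superscript counts the heads, with $\mh$ allowing any finite number. Their method gives a gap of about $0.308$, and they asked whether its optimized value is the largest possible. We know of no later improvement.

We show that the gap can be the whole range of dimension. There is a binary sequence $S$ with
\begin{equation}\label{eq:new}
\aDim{(2)}(S)=0\quad\text{and}\quad\odim{\mh}(S)=1.
\end{equation}
This is one case of our main theorem, which provides, for all reals $1\geq a_1\geq a_2\geq\cdots\geq0$, a single binary sequence $S$ such that for every $h\geq1$,
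\begin{equation}\label{eq:profile}
\adim{(h)}(S)=\aDim{(h)}(S)=a_h\quad\text{and}\quad\odim{(h)}(S)=\oDim{(h)}(S)=a_1.
\end{equation}

Apart from the optimal constant, our results add three things to~\eqref{eq:old}. First, they determine every possible profile $h\mapsto\adim{(h)}(S)$, since such a profile is always non-increasing with values in $[0,1]$. In particular, the gap between $h$ and $h+1$ adaptive heads can be $1$ for each $h$.

Second, the lower bounds do not depend on oblivious heads moving at rational speeds, as the proof of~\eqref{eq:old} does. We allow a gambler to supplement its adaptive heads with $r(n)$ \emph{probes} per step, at arbitrary data-independent positions, and with $\mu(n)\geq\log n$ bits of memory. Given any countable family of such gamblers with $r(n)\mu(n)=o(n)$, we can choose $S$ so that the members with $h-1$ adaptive trailing heads still cannot improve on $a_h$. The threshold is exact, because a product of $O(n)$ suffices to simulate adaptive heads.

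Third, we determine how few mistakes the adaptive machine can make. One fixed two-head predictor makes at most $f(n)+O(1)$ mistakes on the first $n$ bits of some sequence with $\odim{\mh}(S)=1$, for any prescribed non-decreasing unbounded $f$. In this model, where the leading head advances at every step, no two-head predictor makes finitely many mistakes on such a sequence.

Our sequences interleave many independent linear recurrences. A recurrence that sums $j$ earlier bits is easy to follow with $j$ well-placed trailing heads, but we arrange that any $j$ of its bits are independent, so $j-1$ trailing heads reveal nothing about the next one. The distances between related bits change from stage to stage and are chosen to avoid the probes. A sequence of dimension $1$ contains every finite string with the usual frequency, so we cannot reserve a marker to announce these changes. Instead, we encode them in a sparse pattern of violations of the recurrence.

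Several ingredients come from earlier work. Parities of earlier bits were used to separate head counts in~\cite{HLLL26}, and sequences that steer a trailing head appear in~\cite{CGLL26,CGL26}. All three papers bound capital on an interval by conditioning on what the trailing heads can see. We do the same, using probability in place of Kolmogorov complexity and counting head configurations in the spirit of Yao and Rivest~\cite{YR78}. A two-head predictor that lengthens its lag after each mistake appears in Smith~\cite{Smith16}. Our recurrences are finite relatives of Ledrappier's system~\cite{Led78}, and their independence rests on the classical fact that Newton polygons add under multiplication. Einsiedler and Ward~\cite{EW03} used Newton polygons to bound the order of mixing of such systems.

Section~\ref{sec:prelim} treats the recurrences, and Section~\ref{sec:model} defines the gamblers and dimensions. Section~\ref{sec:seq} builds the sequences. The upper bound (Theorem~\ref{thm:ub}) is in Section~\ref{sec:ub} and the lower bound (Theorem~\ref{thm:lb}) is in Section~\ref{sec:lb}. Section~\ref{sec:main} combines them into the main theorem (Theorem~\ref{thm:main}) and proves the two further optimality results.

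\section{Algebraic Preliminaries}\label{sec:prelim}

We use the notation $[u:v]=\{u,\ldots,v-1\}$. For a binary sequence $S$ and a set $I\subseteq\N$, the string $S[I]$ lists the bits indexed by $I$ in order, and $S[u:v]$ abbreviates $S[[u:v]]$. Logarithms have base $2$. The symbol $\oplus$ denotes addition in $\F_2$, and an empty sum is $0$.

For an integer $m\geq2$, which we call the \emph{level}, put
\begin{equation}\label{eq:lags}
\ell_i=im^7+i^2\quad(0\leq i\leq m),\qquad D=\ell_m=m^8+m^2,\qquad N=m^{11}.
\end{equation}

\begin{lemma}\label{lem:rec}
Let $1\leq j\leq m$. Let $X_0,\ldots,X_{D-1}$ be independent fair bits, and let
\[X_u=X_{u-\ell_1}\oplus\cdots\oplus X_{u-\ell_j}\qquad(D\leq u<N).\]
Then any $j$ or fewer of $X_0,\ldots,X_{N-1}$ are independent fair bits.
\end{lemma}

\begin{proof}
The vector $X$ is uniform on the solution space of the displayed equations. If its projection to some set of at most $j$ coordinates is not uniform, then that projection is not onto, so a nonempty sum of those coordinates vanishes on the solution space. This sum is a linear combination of the equations. Identify $X_u$ with $z^{N-1-u}\in\F_2[z]$. Equation $u$ becomes $z^{N-1-u}A$, where $A=\sum_{i=0}^jz^{\ell_i}$. We thus obtain a nonzero polynomial $F=AH$ of degree less than $N$ with at most $j$ terms. We show that this is impossible.

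Let $E$ be the set of exponents occurring in $H$. As formal power series, $H=F\sum_{v\geq0}(A+1)^v$. Hence each $e\in E$ has the form $f+\ell_{i_1}+\cdots+\ell_{i_v}$, where $f$ is an exponent of $F$ and $1\leq i_1,\ldots,i_v\leq j$. Since $e<m^{11}$, we have $i_1+\cdots+i_v<m^4$, and therefore $i_1^2+\cdots+i_v^2<m^5$. It follows that the integers $e+c$ with $e\in E$ and $0\leq c\leq m^2$ occupy at most $j(m^5+m^2)<m^7$ residue classes modulo $m^7$. Choose a residue $\rho$ that they miss, and define an injection $\psi:\mathbb{Z}\to\mathbb{Z}^2$ by
\[\psi(e)=\big(\lfloor(e-\rho)/m^7\rfloor,\ (e-\rho)\bmod m^7\big).\]
By the choice of $\rho$, adding $i^2$ to an element of $E$ causes no carry, so
\begin{equation}\label{eq:lift}
\psi(e+\ell_i)=\psi(e)+(i,i^2)\qquad(e\in E,\ 0\leq i\leq j).
\end{equation}

Fix $i\in\{0,\ldots,j\}$. The linear form $(x,y)\mapsto2ix-y$ has value $i^2-(l-i)^2$ at $(l,l^2)$, so among the points $(l,l^2)$ with $0\leq l\leq j$ it is maximized only at $l=i$. A small perturbation $\Lambda$ of this form keeps that property and has a unique maximizer $\psi(e_i)$ on $\psi(E)$. Applying $\Lambda$ to~\eqref{eq:lift} shows that $e+\ell_l=e_i+\ell_i$, with $e\in E$ and $0\leq l\leq j$, forces $e=e_i$ and $l=i$. Thus the monomial $z^{e_i+\ell_i}$ is not cancelled in $AH$, and these monomials are distinct for distinct $i$. So $F$ has at least $j+1$ terms, a contradiction.
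\end{proof}

\section{Multi-Head Gamblers and Dimensions}\label{sec:model}

We first review the model of~\cite{HLLL26,CGLL26,CGL26} over the binary alphabet. We then define the larger class of gamblers to which our lower bound applies.

\subsection{Finite-State Gamblers}

An \emph{$h$-head finite-state gambler}, or \emph{$h$-FSG}, $G$ has a finite state set $Q$, an initial state $q_0$, a transition function
\[\delta:Q\times\{0,1\}^h\to Q\times\{0,1\}^{h-1},\]
and a betting function $\beta$ that assigns a rational probability distribution on $\{0,1\}$ to each state. At the start of step $n$ on a sequence $S$, the gambler is in a state $q_n$, its leading head is at $n$, and its trailing heads are at $\pi_1(n),\ldots,\pi_{h-1}(n)$, where $\pi_i(0)=0$. It bets $\beta(q_n)$ on $S[n]$ and then applies $\delta$ to $q_n$ and the $h$ bits under its heads. The result specifies $q_{n+1}$ and tells each trailing head to advance by one position or to \emph{pause}. The leading head always advances.

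With initial capital normalized to $1$, the \emph{martingale} and the \emph{$s$-gale} of $G$ are
\[d_G(S[0:n])=\prod_{y<n}2\beta(q_y)(S[y]),\qquad d_G^{(s)}(S[0:n])=2^{(s-1)n}d_G(S[0:n]).\]
We call the same product, taken over $y$ in an interval, the \emph{gain} of $G$ on that interval. The $s$-gale \emph{succeeds} on $S$ if it is unbounded along $S$, and it \emph{strongly succeeds} if it tends to infinity.

The gambler is \emph{oblivious} if the positions $\pi_i(n)$ are the same for all $S$. We need the following fact only in Section~\ref{sec:mistakes}.

\begin{observation}[Huang et al.~\cite{HLLL26}; see also~\cite{CGL26}]\label{obs:speed}
For every oblivious $h$-FSG there are $\sigma_1,\ldots,\sigma_{h-1}\in[0,1]$ and a constant $c$ such that $|\pi_i(n)-\sigma_in|\leq c$ for all $i$ and $n$.
\end{observation}

\subsection{Predimensions and Dimensions}

The \emph{adaptive $h$-head predimension} $\adim{(h)}(S)$ is the infimum of those $s\geq0$ for which the $s$-gale of some $h$-FSG succeeds on $S$. Requiring strong success gives the \emph{strong predimension} $\aDim{(h)}(S)$. Restricting to oblivious gamblers gives $\odim{(h)}(S)$ and $\oDim{(h)}(S)$. All four quantities are non-increasing in $h$, and even bets show that they are at most $1$. For $h=1$ there is no difference between adaptive and oblivious gamblers. The \emph{oblivious multi-head dimension} is $\odim{\mh}(S)=\inf_h\odim{(h)}(S)$.

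A sequence is \emph{normal} if every string $z$ occurs in it with limiting frequency $2^{-|z|}$. A sequence $S$ is normal if and only if its finite-state dimension $\odim{(1)}(S)$ is $1$~\cite{SS72,BHV05}.

\subsection{Probing Gamblers}

An \emph{$h$-head probing gambler} $G$ has a leading head and $h-1$ adaptive trailing heads, as above. For each step $n$ it has a finite state set $Q_n$, a betting function $\beta_n$ on $Q_n$, a set $P_n\subseteq[0:n+1]$ of \emph{probes} that does not depend on the input, and a transition function
\[\delta_n:Q_n\times\{0,1\}^h\times\{0,1\}^{P_n}\to Q_{n+1}\times\{0,1\}^{h-1}.\]
It starts in a fixed state of $Q_0$. In step $n$ it bets first and then reads $S[P_n]$ along with the bits under its heads. Its martingale and gales are defined as before. No computability is assumed. Let
\[r_G(n)=1+\max_{y\leq n}|P_y|,\qquad\mu_G(n)=\Big\lceil\log(n+2)+\max_{y\leq n}\log|Q_y|\Big\rceil.\]
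We call $G$ \emph{sublinear} if $r_G(n)\mu_G(n)=o(n)$.

\begin{observation}\label{obs:embed}
Every $h$-FSG is a sublinear $h$-head probing gambler. Every oblivious $h$-FSG has the same martingale as a sublinear one-head probing gambler, obtained by taking $P_n=\{\pi_1(n),\ldots,\pi_{h-1}(n)\}$.
\end{observation}

\section{Constructing the Sequences}\label{sec:seq}

Fix reals $1\geq a_1\geq a_2\geq\cdots\geq0$ and sublinear probing gamblers $G_1,G_2,\ldots$. We define a random sequence $S$ in stages. All parameters are deterministic, and randomness enters only through the seed bits of Section~\ref{sec:bits}.

\subsection{Types and Control Positions}

The type of a position will be the number of trailing heads needed to predict it. We assign types by binary digit reversal, as in the van der Corput sequence. For $n=\sum_ic_i2^i$ with $c_i\in\{0,1\}$, let
\[v_m(n)=\sum_{i<m}c_i2^{-i-1},\qquad\tau_m(n)=\big|\{j\in\{1,\ldots,m\}:v_m(n)<a_j\}\big|.\]
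We call $\tau_m(n)$ the \emph{type} of $n$ at level $m$. It depends only on $n\bmod2^m$.

\begin{observation}\label{obs:types}
For $1\leq h\leq m$, we have $\tau_m(n)\geq h$ if and only if $v_m(n)<a_h$. This holds for exactly $\lceil2^ma_h\rceil$ of any $2^m$ consecutive positions.
\end{observation}

If some $a_h$ is less than $1$, let $g\geq0$ be least with $a_{g+1}<1$, and choose an integer $b\geq\max\{g,1\}$ with $a_{g+1}\leq1-2^{-b}$. Otherwise, let $g=0$ and $b=1$. We call $n$ a \emph{control position} if $n\equiv-1\pmod{2^b}$, and we call it \emph{late} if $n\equiv-1\pmod{2^{b+1}}$. Thus every second control position is late. For $m\geq b$, a control position satisfies $1-2^{-b}\leq v_m(n)<1$. Hence, if some $a_h$ is less than $1$,
\begin{equation}\label{eq:control}
\tau_m(n)=g\quad\text{for every control position $n$ and every }m\geq b.
\end{equation}

\subsection{Stages and Row Lengths}

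Write $B=8m^{11}2^k$. For each fixed $m$, sublinearity implies that all sufficiently large $k$ satisfy
\begin{equation}\label{eq:large}
k\geq m\quad\text{and}\quad\sum_{i=1}^mr_{G_i}(B)\,\mu_{G_i}(B)\leq\frac{2^k}{8\cdot4^mm^{22}}.
\end{equation}
We can therefore choose $k_0$ and a non-decreasing unbounded sequence of levels $(m_k)_{k\geq k_0}$ such that $m_k\geq2^{b+2}$, $m_{k+1}\leq m_k+1$, and~\eqref{eq:large} holds with $m=m_k$. The stages are indexed by $k\geq k_0$. When discussing stage $k$, we write $m$ for $m_k$, and $B$, $\ell_i$, $D$, $N$, and types refer to this level.

For $i\leq m$, let $w_i=2^m\mu_{G_i}(B)$. By~\eqref{eq:large}, $w_i\leq2^k$. An \emph{$i$-window} is an interval $[u:u+w_i]\subseteq[0:B]$ with $u$ a multiple of $w_i$. For a positive integer $t$, a position $y$ in an $i$-window $I$ is \emph{$(i,t)$-exposed} if $G_i$ probes one of $y-t,y-2t,\ldots,y-Nt$ in some step belonging to $I$.

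\begin{lemma}\label{lem:t}
There is a multiple $t$ of $2^m$ in $[2^k:2^{k+1}]$ for which there are at most $2^k$ pairs $(i,y)$ such that $i\leq m$ and $y$ is $(i,t)$-exposed.
\end{lemma}

\begin{proof}
During an $i$-window, $G_i$ probes at most $r_{G_i}(B)w_i$ positions. A given $y$ is therefore $(i,t)$-exposed for at most $Nr_{G_i}(B)w_i$ values of $t$. By~\eqref{eq:large}, the total number of such triples $(i,y,t)$ is at most
\[BN\sum_{i=1}^mr_{G_i}(B)w_i\leq8m^{22}2^k\cdot2^m\cdot\frac{2^k}{8\cdot4^mm^{22}}=2^{2k-m}.\]
Now average over the $2^{k-m}$ candidates for $t$.
\end{proof}

Fix such a $t=t_k$. Stage $k$ occupies an interval $[n_k:n_{k+1}]$, where $n_{k_0}=0$. It consists of a \emph{header} of length $2^{b+2}m^{10}t$ followed by a \emph{body} of $N$ \emph{rows}, each of length $t$ and numbered from $0$. A \emph{track} is the set of body positions in one residue class modulo $t$. Since $2^m$ divides $t$ and $m\geq b+1$, the positions in a track all have the same type and are either all late or all not late. Also, every header and row has length divisible by $2^{b+1}$, so the last position of every row is late.

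The stage length $L_k=n_{k+1}-n_k$ satisfies
\[m^{11}2^k\leq Nt\leq L_k\leq2Nt<4m^{11}2^k.\]
Summing over stages gives $n_{k+1}\leq B$. For $k>k_0$ we have $n_k\geq L_{k-1}\geq(m-1)^{11}2^{k-1}$, so $n_{k+1}=O(n_k)$. This gives the following.

\begin{observation}\label{obs:sum}
If $0\leq\varepsilon_k\to0$, then for $n$ in stage $k$ we have $\sum_{k'\leq k}\varepsilon_{k'}L_{k'}=o(n_{k+1})=o(n)$.
\end{observation}

The \emph{setup} of a stage consists of its header and its first $2D$ rows. It has length $O(L_k/m_k)$, so the union of all setups has density $0$.

\subsection{Commands and Bits}\label{sec:bits}

The string $01^{i+1}0$ is the \emph{command} that tells trailing head $i$ to pause once. Let $T_i(k)=\ell_it-1$ for $1\leq i\leq m_k$, let $T_i(k)=0$ for $i>m_k$, and let $T_i(k_0-1)=0$. These numbers are non-decreasing in $k$.

The header of stage $k$ contains $4m^{10}t$ control positions. Concatenate $T_i(k)-T_i(k-1)$ commands for head $i$, for each $i\leq m$. Since $m\geq8$, the result has length at most $m(m+3)Dt<2m^{10}t$. Pad it with zeros to length $4m^{10}t$, and assign its bits in order to the control positions of the header. Write $e(n)$ for the bit assigned to $n$.

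The commands determine \emph{planned trajectories} $\pi_i^*$. Let $\pi_i^*(0)=0$. Let $\pi_i^*(n+1)=\pi_i^*(n)$ if $n$ is assigned the last bit of a command for head $i$, and let $\pi_i^*(n+1)=\pi_i^*(n)+1$ otherwise. For $n\geq1$, put
\[x_i(n)=S[\pi_i^*(n-1)],\]
and put $x_i(0)=0$. Thus $x_i(n)$ is the last bit that a head following $\pi_i^*$ reads before the bet on $S[n]$. Since the header ends in padding, every $n$ in the body of stage $k$ satisfies $\pi_i^*(n-1)=n-1-T_i(k)$. Hence, in the body,
\begin{equation}\label{eq:planned}
x_i(n)=S[n-\ell_it]\qquad(1\leq i\leq m).
\end{equation}

The \emph{seeds} of a track are its positions in rows $[0:D]$ if the track is not late, and its positions in rows $[D:2D]$ if it is late. Staggering the seeds in this way will prevent random bits from imitating a command. Define $S$ from left to right by
\[
S[n]=
\begin{cases}
e(n)\oplus x_1(n)\oplus\cdots\oplus x_g(n)&\text{if $n$ is a control position in a header,}\\
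0&\text{if $n$ is any other position in a header,}\\
\text{a fresh fair bit}&\text{if $n$ is a seed,}\\
\bigoplus_{i=1}^{\tau_m(n)}S[n-\ell_it]&\text{if $n$ is any other position in a body.}
\end{cases}
\]

\begin{lemma}\label{lem:tracks}
Condition on all bits that precede the body of stage $k$. Then the tracks of that body are mutually independent. In a track of type $j\geq1$, each bit outside the setup is fair and is independent of any collection of at most $j-1$ other bits of the track.
\end{lemma}

\begin{proof}
Each track is a function of its own seeds and the conditioned bits. The bits of a late track that precede its seeds are determined by the conditioning. From its first seed onward, a track of type $j$ is an initial segment of the random vector in Lemma~\ref{lem:rec}.
\end{proof}

\section{Upper Bound on Adaptive Strong Predimensions}\label{sec:ub}

We now show that finite-state control suffices to follow the planned trajectories. A gambler with $h-1$ trailing heads can then predict nearly all positions of type less than $h$.

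\begin{theorem}\label{thm:ub}
For every choice of the seed bits and every $h\geq1$, we have $\aDim{(h)}(S)\leq a_h$.
\end{theorem}

We may assume that $a_h<1$. Then $h-1\geq g$, and~\eqref{eq:control} holds. Our gambler moves its heads as follows.
\begin{itemize}
\item It remembers $n\bmod2^b$ and the bits that its trailing heads read in the previous step.
\item At a control position $n$, it computes the \emph{residual}, which is the parity of $S[n]$ and the remembered bits of heads $1,\ldots,g$. It remembers the length of the current run of ones among the residuals, capped at $h+1$.
\item Trailing head $i$ pauses exactly when a residual $0$ ends a run of exactly $i+1$ ones.
\end{itemize}
These rules require only finitely many states.

\begin{lemma}\label{lem:follow}
On input $S$, we have $\pi_i(n)=\pi_i^*(n)$ for all $i<h$ and all $n$.
\end{lemma}

\begin{proof}
Consider the sequence of bits $S[n]\oplus x_1(n)\oplus\cdots\oplus x_g(n)$, indexed by the control positions $n$. In a header, this sequence is the padded command string, which begins and ends with $0$. In a body, it is $0$ except possibly at seeds, by~\eqref{eq:control} and~\eqref{eq:planned}.

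Two consecutive control positions cannot both be seeds. Exactly one of them is late, so if both were seeds, the late one would be in a row numbered at least $D$ and the other in a row numbered less than $D$. The latter would then be the last control position of row $D-1$. But that position is late, a contradiction.

Hence the maximal runs of two or more ones in this sequence are exactly the runs inside commands. Now use induction on $n$. If the heads have followed the plan through the start of step $n$, then the residuals computed through step $n$ agree with this sequence. So head $i$ pauses in step $n$ exactly when $n$ is assigned the last bit of a command for head $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix an integer $\kappa\geq\max\{h,b\}$, and let the gambler $G$ also remember $n\bmod2^\kappa$. If $j=\tau_\kappa(n)<h$, then $G$ \emph{guesses} that $S[n]=x_1(n)\oplus\cdots\oplus x_j(n)$ and bets the fraction $1-2^{-\kappa}$ of its capital on that value. Otherwise it bets evenly. By Lemma~\ref{lem:follow}, this bet is a function of the state. By Observation~\ref{obs:types}, the positions where $G$ guesses have density at least $1-a_h-2^{-\kappa}$.

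Suppose that $G$ guesses at a position $n$ outside the setup of a stage with $m\geq\kappa$. By~\eqref{eq:planned}, the guess is correct if $\tau_m(n)=j$. We have
\[a_{j+1}\leq v_\kappa(n)\leq v_m(n)<v_\kappa(n)+2^{-\kappa},\]
so $\tau_m(n)\leq j$. If $\tau_m(n)<j$, then $j\geq1$ and $v_\kappa(n)<a_j<v_\kappa(n)+2^{-\kappa}$. For each $j$, this confines $n$ to at most one residue class modulo $2^\kappa$. The setups have density $0$, and only finitely many stages have $m<\kappa$. The wrong guesses therefore have upper density at most $h2^{-\kappa}$.

A correct guess adds $1+\log(1-2^{-\kappa})$ to the logarithm of the capital, and a wrong guess adds $1-\kappa$. Consequently,
\[\liminf_{n\to\infty}\frac{\log d_G(S[0:n])}{n}\geq1-a_h-2^{-\kappa}+\log(1-2^{-\kappa})-h\kappa2^{-\kappa}.\]
Given $s>a_h$, the right side exceeds $1-s$ when $\kappa$ is large enough, and then $d_G^{(s)}$ strongly succeeds on $S$.
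\end{proof}

\section{Lower Bound for Probing Gamblers}\label{sec:lb}

The matching lower bound says that a gambler with $h-1$ adaptive trailing heads earns essentially nothing at positions of type $h$ or more.

\begin{theorem}\label{thm:lb}
With probability $1$, the following holds for every $i$. If $G_i$ has $h$ heads, then
\[\log d_{G_i}(S[0:n])\leq(1-a_h)n+o(n).\]
\end{theorem}

There are countably many gamblers, so it suffices to treat one, say $G=G_i$. We argue one window at a time. A window is no longer than a row, so during it each trailing head visits each track at most once. It is also much longer than a description of the gambler's configuration, so we can afford a union bound over all configurations. That union bound is what handles adaptivity.

Consider a stage $k$ with $m\geq\max\{i,h\}$, and write $\mu=\mu_G(B)$ and $w=w_i=2^m\mu$. Recall that $w\leq t$. Call an $i$-window \emph{inner} if it lies in stage $k$ and misses the setup. For an inner window $I=[u:u+w]$, let
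\[J_I=\{y\in I:\tau_m(y)\geq h\text{ and $y$ is not $(i,t)$-exposed}\}.\]
A \emph{configuration} for $I$ is a tuple $C=(q,p_1,\ldots,p_{h-1})$ with $q\in Q_u$ and $0\leq p_1,\ldots,p_{h-1}\leq u$. Let $Z_{I,C}$ be the gain on $I$ when $G$ is started at step $u$ on $S$, in state $q$ and with its trailing heads at $p_1,\ldots,p_{h-1}$. This random variable is defined whether or not the actual run reaches $C$.

\begin{lemma}\label{lem:window}
For every inner window $I$ and every configuration $C$, we have $\E[Z_{I,C}]\leq2^{w-|J_I|}$.
\end{lemma}

\begin{proof}
Write $J=J_I$. Every position read in this run belongs to $I$ or to the deterministic set
\[V=[0:u]\cap\Big(\bigcup_{l=1}^{h-1}[p_l:p_l+w]\cup\bigcup_{n\in I}P_n\Big).\]
Let $W=V\cup(I\setminus J)$, and consider $y\in J$. Since $w\leq t$, the track of $y$ meets $I$ only at $y$ and meets each interval $[p_l:p_l+w]$ at most once. Since $y$ is not exposed, no position of this track before $u$ is probed during $I$. Thus $W$ contains at most $h-1$ positions of the track, none of them $y$, and the track has type at least $h$. Distinct elements of $J$ lie in distinct tracks. Lemma~\ref{lem:tracks} now shows that $S[J]$ is uniform and independent of $S[W]$.

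Condition on $S[W]$. The state $q_y$ in which the run bets on $y\in J$ is then a function of $S[J\cap[0:y]]$. Given those bits, the factor $2\beta_y(q_y)(S[y])$ has mean $1$. The product of these factors over $y\in J$ therefore has mean $1$. Each of the remaining $w-|J|$ factors of $Z_{I,C}$ is at most $2$.
\end{proof}

\begin{lemma}\label{lem:union}
With probability $1$, in all sufficiently late stages, every inner window $I$ and every configuration $C$ satisfy
\[\log Z_{I,C}\leq w-|J_I|+(h+2)2^{-m}w.\]
\end{lemma}

\begin{proof}
We have $B+1\leq2^\mu$, and $|Q_u|\leq2^\mu$ for $u\leq B$. So stage $k$ has at most $2^{(h+1)\mu}$ pairs $(I,C)$. Since $2^{-m}w=\mu$, Lemma~\ref{lem:window} and Markov's inequality show that each pair violates the bound with probability at most $2^{-(h+2)\mu}$. Some pair violates it with probability at most $2^{-\mu}\leq2^{-k}$. The Borel--Cantelli lemma completes the proof.
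\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume the conclusion of Lemma~\ref{lem:union}, which applies in particular to the configurations that $G$ actually reaches. Let $k$ be large and let $n_k\leq n\leq n_{k+1}$. Since $2^m$ divides $w$, Observation~\ref{obs:types} shows that $w-|J_I|$ is at most $(1-a_h)w$ plus the number of exposed positions in $I$. By Lemma~\ref{lem:t}, the stage has at most $2^k$ exposed positions.

The inner windows contained in $[n_k:n]$ cover that interval, except for setup positions and at most $2w$ others. Each uncovered position at most doubles the capital. The logarithm of the gain on $[n_k:n]$ is therefore at most
\[(1-a_h)(n-n_k)+2^k+(h+2)2^{-m}L_k+O(L_k/m)+2w.\]
As $w\leq2^k\leq L_k/m^{11}$, this is $(1-a_h)(n-n_k)+O(L_k/m_k)$. The finitely many early stages contribute at most a constant. Summing over the stages and applying Observation~\ref{obs:sum} gives the theorem.
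\end{proof}

\section{Main Theorem}\label{sec:main}

It remains to include the finite-state gamblers in the list $G_1,G_2,\ldots$ and compare the two bounds.

\begin{theorem}\label{thm:main}
Let $1\geq a_1\geq a_2\geq\cdots\geq0$ be real numbers, and let $\cG$ be a countable family of sublinear probing gamblers. There is a binary sequence $S$ such that, for every $h\geq1$,
\begin{enumerate}
\item $\adim{(h)}(S)=\aDim{(h)}(S)=a_h$;
\item $\odim{(h)}(S)=\oDim{(h)}(S)=a_1$; and
\item if $G\in\cG$ has $h$ heads and $s<a_h$, then $d_G^{(s)}$ does not succeed on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Using Observation~\ref{obs:embed}, add to $\cG$ every multi-head FSG and the one-head version of every oblivious multi-head FSG. The family remains countable. Enumerate it, apply the construction of Section~\ref{sec:seq}, and fix an outcome $S$ that satisfies Theorem~\ref{thm:lb}. If $G\in\cG$ has $h$ heads, then
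\[\log d_G^{(s)}(S[0:n])\leq(s-a_h)n+o(n),\]
which proves the third statement. Applied to the added gamblers, that statement gives $\adim{(h)}(S)\geq a_h$ and $\odim{(h)}(S)\geq a_1$. In the other direction, Theorem~\ref{thm:ub} gives
\[\adim{(h)}(S)\leq\aDim{(h)}(S)\leq a_h,\qquad\odim{(h)}(S)\leq\oDim{(h)}(S)\leq\aDim{(1)}(S)\leq a_1.\qedhere\]
\end{proof}

Taking $a_1=\cdots=a_h=1$ and all later values equal to $0$ gives the following corollary. Its case $h=1$ is~\eqref{eq:new}, which answers the question of~\cite{CGL26}.

\begin{corollary}\label{cor:gap}
For every $h\geq1$ there is a binary sequence $S$ with
\[\aDim{(h+1)}(S)=0\quad\text{and}\quad\adim{(h)}(S)=\odim{\mh}(S)=1.\]
\end{corollary}

\subsection{Optimality of the Resource Bound}

The family $\cG$ may consist, for example, of all computable sublinear probing gamblers. Countability cannot simply be dropped, since a noncomputable gambler can have $S$ built into its betting functions. Sublinearity cannot be relaxed to a linear bound either.

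\begin{proposition}\label{prop:sim}
For every $h$-FSG $G$ and every rational $\gamma\in(0,1]$, there is a computable one-head probing gambler $G'$ with $d_{G'}=d_G$, $r_{G'}(n)=O(n^{1-\gamma})$, and $\mu_{G'}(n)=O(n^\gamma)$.
\end{proposition}

\begin{proof}
Let $u_0=0$ and $u_{j+1}=u_j+\lceil(u_j+1)^\gamma\rceil$, and call $[u_j:u_{j+1}]$ phase $j$. During phase $j$, the gambler $G'$ probes all of $[0:u_j]$, spreading the probes evenly over the steps. This takes $O(n^{1-\gamma})$ probes in step $n$.

The gambler $G'$ stores the state and head positions of $G$ and copies its bets. Suppose that trailing head $i$ of $G$ is at $p_i$ when phase $j$ begins. During phases $j$ and $j+1$, the gambler $G'$ records every bit that it sees in $[p_i:p_i+u_{j+2}-u_j]$. In any step $n$ of phase $j+1$, head $i$ lies in this interval, at a position at most $n$. Every position at most $n$ has been probed or read by the leading head since phase $j$ began, so the record supplies the bit needed for the transition of $G$. Phase $0$ is the single step in which all heads are at $0$. Only two records per head are needed at a time, so $O(n^\gamma)$ bits of memory suffice.
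\end{proof}

For fixed $\gamma$, these simulators form a countable family of one-head gamblers with $r(n)\mu(n)=O(n)$. For this family, the first and third statements of Theorem~\ref{thm:main} contradict each other whenever some $a_h$ is less than $a_1$.

\subsection{The Number of Mistakes}\label{sec:mistakes}

Although the gap in~\eqref{eq:new} cannot be increased, we can ask how nearly perfect the adaptive predictions can be. A \emph{two-head predictor} is a $2$-FSG whose betting function is replaced by a map from states to bits. It makes a \emph{mistake} at $n$ if the bit assigned to $q_n$ differs from $S[n]$.

\begin{theorem}\label{thm:mistakes}
There is a two-head predictor $M$ such that, for every non-decreasing unbounded $f:\N\to\N$, there is a binary sequence $S$ with $\odim{\mh}(S)=1$ on whose first $n$ bits $M$ makes at most $f(n)+O(1)$ mistakes.
\end{theorem}

\begin{proof}
Repeat the construction of Section~\ref{sec:bits} with $g=b=1$, with every position of type $1$, and with commands for head $1$ only. In stage $k\geq2$, use $t=2^k$, $\ell_1=D=1$, a header of length $8t$, and a body of $N_k\geq k$ rows. The header has $4t$ control positions and at most $t-1$ commands of length $4$, so it ends in padding. Every row ends in a late position. Hence~\eqref{eq:planned} and Lemma~\ref{lem:follow} hold for head $1$, with the same proofs. From row $2$ onward, each track repeats its single seed.

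Let $M$ move its trailing head as in Section~\ref{sec:ub}, with $h=2$, and guess $x_1(n)$. Its mistakes in stage $k$ lie in the setup, which has length $10\cdot2^k$. It thus makes at most $20\cdot2^k$ mistakes through stage $k$. Choose each $N_k$ so large that $f(n_{k+1})\geq20\cdot2^{k+1}$. The mistake bound follows.

Now fix an oblivious $h$-FSG $G$, with $\sigma_i$ and $c$ as in Observation~\ref{obs:speed}. Let $w=k^2$, where $k$ is large enough that $w+c<t$. A \emph{window} is now an interval $I=[u:u+w]$ in stage $k$ that misses the setup and has $u$ a multiple of $w$. Call it \emph{clear} if no element of
\[V=[0:u]\cap\bigcup_{i<h}[\pi_i(u):\pi_i(u)+w]\]
is congruent modulo $t$ to an element of $I$. If $I$ is not clear, then $|(1-\sigma_i)u-jt|\leq w+c$ for some $i<h$ and some integer $j\geq1$. This is impossible when $\sigma_i=1$. When $\sigma_i<1$, each $j$ accounts for $O(1)$ windows. Therefore, for $n_k\leq n\leq n_{k+1}$, only $O(1+(n-n_k)/t)$ windows in $[n_k:n]$ are not clear.

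For a clear window $I$ and a state $q$, let $Z_{I,q}$ be the gain on $I$ when $G$ starts step $u$ in state $q$ with its trailing heads at the positions $\pi_i(u)$. The string $S[I]$ consists of distinct seed bits on which $S[V]$ does not depend. As in Lemma~\ref{lem:window}, this gives $\E[Z_{I,q}]=1$.

There may be very many windows, but they give rise to few distinct random variables. Indeed, $Z_{I,q}$ is a fixed function of $q$ and of $h$ strings of the form $S[x:x+w]$ with $x+w\leq n_{k+1}$. If $[x:x+w]$ lies in a stage $k'$ and misses its setup, then $S[x:x+w]$, as a function of the seed bits, depends only on $k'$ and $x\bmod2^{k'}$. Stage $k'$ has at most $10\cdot2^{k'}+w$ other starting positions. Hence there are $O(2^k)$ distinct random strings of this form and $O(2^{hk})$ distinct random variables $Z_{I,q}$. By Markov's inequality and the Borel--Cantelli lemma, with probability $1$ they are all at most $2^{(h+1)k}$ for all large $k$.

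In that event, the logarithm of the gain on $[n_k:n]$ is at most
\[\frac{(h+1)(n-n_k)}{k}+O\Big(k^2+\frac{k^2(n-n_k)}{2^k}\Big)+10\cdot2^k=O\Big(\frac{n-n_k}{k}+2^k\Big).\]
Since $n_k\geq(k-1)2^{k-1}$ for $k\geq 3$, summing over the stages gives $\log d_G(S[0:n])\leq o(n)$. There are countably many gamblers $G$, so $\odim{\mh}(S)=1$ with probability $1$.
\end{proof}

The assumption that $f$ is unbounded is necessary.

\begin{theorem}\label{thm:finite}
If a two-head predictor makes only finitely many mistakes on $S$, then $S$ is not normal, and hence $\odim{\mh}(S)<1$.
\end{theorem}

\begin{proof}
Suppose that $S$ is normal, and let $\pi$ be the trajectory of the trailing head. After the last mistake, $S[n]$ is a function of $q_n$, so the next state and the move of the trailing head are functions of $(q_n,S[\pi(n)])$. If the head advanced only finitely often, the state would eventually evolve on its own. If it paused only finitely often, its lag would eventually be a constant $\ell$, and the state together with the last $\ell$ bits would evolve on its own. In either case $S$ would be eventually periodic. So the head both advances and pauses infinitely often.

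We first show that the pauses have positive lower density. Let $s_x$ be the state in which the trailing head arrives at position $x$. For large $x$, the pair $(s_x,S[x])$ determines both $s_{x+1}$ and whether the head pauses at $x$. Thus $(s_x)$ is eventually a run on $S$ of a deterministic automaton with state set $Q$, whose unused transitions we define arbitrarily. Some transition $\theta$ that involves a pause is used infinitely often. Let $Q'$ be the set of states that occur infinitely often among the $s_x$. From each state of $Q'$, some input string leads through $\theta$.

There is a single string $z$ that, read from any state of $Q'$, either leads through $\theta$ or leaves $Q'$. To build it, consider the states of $Q'$ in turn. If the string built so far takes the current state to a state of $Q'$, append a string that leads from there through $\theta$. The run on $S$ eventually stays in $Q'$, so the head pauses inside every sufficiently late occurrence of $z$. By normality, $S[0:x]$ contains $\Omega(x)$ disjoint occurrences of $z$. Hence there is $\eta\in(0,1/2)$ with $\pi(n)\leq(1-2\eta)n$ for all large $n$.

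Now fix $w$. We have
\[\sum_{u<n}\big(\pi(u+w)-\pi(u)\big)\leq w\,\pi(n+w)\leq(1-2\eta)w(n+w)\]
for large $n$. So the positions $u$ with $\pi(u+w)-\pi(u)\leq(1-\eta)w$ have lower density at least $\eta$. For each such $u$ after the last mistake, $S[u:u+w]$ is determined by $q_u$ and the $\lfloor(1-\eta)w\rfloor+1$ bits starting at $\pi(u)$. It therefore belongs to a fixed set of at most $2|Q|2^{(1-\eta)w}$ strings. By normality, the strings in this set have total frequency at most $2|Q|2^{-\eta w}$, which is less than $\eta$ for large $w$. This is a contradiction.

Thus $S$ is not normal, and $\odim{\mh}(S)\leq\odim{(1)}(S)<1$.
\end{proof}

On the sequences of Theorem~\ref{thm:main}, oblivious heads contribute nothing. The opposite comparison is less well understood. By~\cite{HLLL26,CGLL26}, the difference $\adim{(h)}(Y)-\oDim{(h+1)}(Y)$ can be at least $1/p_{h+1}$. Our results do not improve that bound, because the successful gambler in Corollary~\ref{cor:gap} is adaptive. We leave open whether this difference can equal $1$ and, more generally, which pairs of adaptive and oblivious profiles occur together.

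\end{document}
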